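\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the null limit law of the simultaneous test of high-dimensional mean vectors and covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niu, Li, Luo and Bai showed that a modified likelihood ratio test (LRT) statistic for the equality of two mean vectors and two covariance matrices is asymptotically normal under the null hypothesis. Their theorem needs only four moments, and the dimension may exceed both sample sizes. Its proof rests on the central limit theorem for linear spectral statistics of Beta matrices. In this paper, we prove the same theorem directly. We replace the rows of the data matrix by normal rows, one at a time, and follow the characteristic function with a second-order Taylor expansion. No Stieltjes transform, contour integral, martingale limit theorem or result on extreme eigenvalues is used.
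\end{abstract}

\section{Introduction}

Two populations may differ in location, in dispersion, or in both, so it is useful to test for the two kinds of difference at once. For $t=1,2$, let $x_1^{(t)},\dots,x_{N_t}^{(t)}$ be independent samples from $p$-dimensional populations with mean vectors $\boldsymbol\mu_t$ and positive definite covariance matrices $\Sigma_t$. The problem is to test
\begin{equation}\label{H0}
\mathrm H_0:\ \boldsymbol\mu_1=\boldsymbol\mu_2\ \text{and}\ \Sigma_1=\Sigma_2
\qquad\text{against}\qquad
\mathrm H_1:\ \boldsymbol\mu_1\ne\boldsymbol\mu_2\ \text{or}\ \Sigma_1\ne\Sigma_2 .
\end{equation}
For normal populations with $p$ large but below the sample sizes, the null limit of the LRT was found in \cite{JY}. Niu, Li, Luo and Bai \cite{NLLB} treated a modified LRT for general populations, and allowed $p$ to exceed either sample size or both.

The proof in \cite{NLLB} splits the statistic into a mean part and a covariance part. The mean part is shown to converge to a constant by means of resolvent estimates. All the fluctuation comes from the covariance part, whose central limit theorem (CLT) is quoted from Zhang, Hu and Bai \cite{ZHB}. That result is obtained by evaluating the contour integrals in the CLT for Beta matrices of \cite{BHPZ}. The latter in turn needs the weak convergence of a Stieltjes transform process and the exact separation theorem for sample eigenvalues.

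A more direct method is available when $p$ is below both sample sizes. In the work closest to ours, D\"ornemann \cite{Dor} writes the LRT for equality of covariance matrices in terms of quadratic forms, following Girko's method of perpendiculars, and applies a martingale CLT. She assumes known means, continuous distributions and $4+\delta$ moments; see also \cite{DD} for change points. This factorization breaks down when a sample covariance matrix is singular.

Here we give one self-contained argument for all cases of the theorem, including the CLT quoted from \cite{ZHB}. We need to factor out only one row of the data matrix at a time, and this remains possible in the singular cases, through a constrained least squares problem. The replacement method is Lindeberg's \cite{Lin}. It was applied to the rows of a determinant in \cite{NV,BPZ}, where the total effect of the replacements is negligible. In our setting the effect accumulates, and it produces exactly the fourth-moment terms of the theorem. The use of characteristic functions to compare spectral statistics with the normal case, and to extract a fourth-cumulant term, appears in \cite{LP}. Our calculation for normal populations is classical Wishart theory \cite{Mui}.

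Section~\ref{sec:main} states the theorem and the idea of the proof, and Section~\ref{sec:concl} discusses the method. The complete proof is in Appendix~\ref{app}. The test itself is unchanged, so we refer to \cite{NLLB} for simulations.

\section{Main Results}\label{sec:main}

We keep the notation of \cite{NLLB}. Write $\delta_{(\cdot)}$ for an indicator, and put
\[
n_t=N_t-1,\quad n=n_1+n_2,\quad r_n=\frac pn,\quad y_t=\frac p{n_t},\quad c_t=\frac{n_t}n,\quad y=y_1+y_2,\quad h=\sqrt{y-y_1y_2},
\]
\begin{align*}
l(y_1,y_2)&=c_1\Big[\frac{2h^2}{y_1y_2}\log h-\frac{1+y_2}{y_2}\log y_1-\frac{1-y_1}{y_1}\log y_2\Big]\delta_{y_1>1},\\
u(y_1,y_2)&=c_1\log(y_1/h)\,\delta_{y_1>1},\qquad
v(y_1,y_2)=2c_1[\log y_1-(c_1+2c_2)\log h]\,\delta_{y_1>1},\\
\Psi(y_1,y_2)&=c_2y_1^2[y_2^4\delta_{y_2<1}+h^2(2y_2^2-h^2)\delta_{y_2>1}]
-c_1y_2^2[y_1^3(y_1+2y_2)\delta_{y_1<1}+h^2(y+y_1y_2)\delta_{y_1>1}].
\end{align*}
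Exchanging $y_1$ and $y_2$ also exchanges $c_1=y_2/y$ and $c_2=y_1/y$.

The observations follow the model $x_i^{(t)}=\Sigma_t^{1/2}z_i^{(t)}+\boldsymbol\mu_t$. Let $\bar z^{(t)}$ and $S_t$ be the sample mean and the unbiased sample covariance matrix of the $z_i^{(t)}$, and set
\[
A=n_1S_1+n_2S_2,\qquad
T_n=\frac{n_1n_2}{n}(\bar z^{(1)}-\bar z^{(2)})'A^{-1}(\bar z^{(1)}-\bar z^{(2)}).
\]
With $\lambda_i$ the eigenvalues of $B_n=n_1S_1A^{-1}$, the modified LRT statistic is
\begin{equation}\label{L}
L=ZH-\log(1+T_n),\qquad ZH=\sum_{\lambda_i\in(0,1)}[c_1\log\lambda_i+c_2\log(1-\lambda_i)].
\end{equation}
Under $\mathrm H_0$, the same value is obtained from the $x_i^{(t)}$ as from the $z_i^{(t)}$. We shall see that $A$ is invertible with probability tending to one, so $L$ may be defined arbitrarily when it is not.

\begin{itemize}
\item \textbf{Assumption A:} The coordinates $z_{ij}^{(t)}$ are independent. For each $t$ they have a common law with mean $0$, variance $1$ and fourth moment $\beta_t+3<\infty$.
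\item \textbf{Assumption B:} As $\min\{p,n_1,n_2\}\to\infty$, the ratios $y_1,y_2$ converge to real numbers outside $\{0,1\}$, and $r_n\to r\in(0,1)$.
\end{itemize}

\begin{thm}[{\cite[Theorem 2.1]{NLLB}}]\label{thm}
Suppose that Assumptions A and B and the null hypothesis in \eqref{H0} hold. Then
\[
\frac{L-p\,l_n-\mu_n-\log(1-r_n)}{\nu_n}\xrightarrow{D}N(0,1),
\]
where
\begin{align*}
l_n={}&\log\frac{y_1^{c_2}y_2^{c_1}h^{2h^2/(y_1y_2)}}{y^{y/(y_1y_2)}\,|1-y_1|^{c_1|1-y_1|/y_1}\,|1-y_2|^{c_2|1-y_2|/y_2}}-l(y_1,y_2)-l(y_2,y_1),\\
\mu_n={}&\log\frac{y^{1/2}|1-y_1|^{c_1/2}|1-y_2|^{c_2/2}}{h}-u(y_1,y_2)-u(y_2,y_1)
+\frac{\beta_1\Psi(y_1,y_2)}{2y_1y_2^2y^2}+\frac{\beta_2\Psi(y_2,y_1)}{2y_2y_1^2y^2},\\
\nu_n^2={}&\log\frac{h^4}{|1-y_1|^{2c_1^2}|1-y_2|^{2c_2^2}y^2}
+2\big[v(y_1,y_2)+v(y_2,y_1)+4c_1c_2\delta_{y_1>1}\delta_{y_2>1}\log h\big]\\
&+\frac{y_1\beta_1+y_2\beta_2}{y_1^2y_2^2y^2}\big[(y_1-1)y_2^2\delta_{y_1>1}-(y_2-1)y_1^2\delta_{y_2>1}\big]^2 .
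\end{align*}
\end{thm}

\begin{rmk}
The idea of the proof is as follows. As a function of one row $x$ of the data matrix,
\[
ZH=\text{const}+c_1\log x'M_1x+c_2\log x'M_2x-\log x'M_0x,
\]
where the matrices $M_a$ depend only on the other rows. The means of quadratic forms do not depend on the law of $x$. Their covariances depend on it only through $\beta_1,\beta_2$ and the \emph{diagonals} of the matrices. Hence exchanging a normal row for a row of the data multiplies the characteristic function by about $1+\gamma/p$, where $\gamma$ is determined by these diagonals. The $p$ exchanges multiply it by $e^\gamma$. The same exchange argument shows that the diagonals, and also $T_n$, have the same limits as for normal data.
\end{rmk}

\section{Conclusions and discussions}\label{sec:concl}

The null limit of the modified LRT follows from one replacement lemma and the distribution of a Wishart determinant. The proof accounts for the shape of the constants: the terms free of $\beta_t$ come from Stirling's formula, and the others are the finite sums in \eqref{star}. Centering by sample means acts on each row as a fixed projection, so it needs no separate treatment. Since characteristic functions are bounded, we never need the integrability of a log-determinant, and discrete populations are covered as well.

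The method relies on the determinantal form of the statistic, and it does not give the CLT of \cite{BHPZ} for general spectral statistics. Like \cite{NLLB}, we do not treat $y_t\to1$ or the alternative hypothesis.

\appendix
\section{Proofs of the main results}\label{app}

We first fix notation and prove five lemmas. Throughout, $p$ is large, $K$ denotes constants independent of $p$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Put $N=N_1+N_2$, $d=n-p$, $\bar t=3-t$ and $c_0=-1$. Fix $\varepsilon>0$ with $9\varepsilon p\le\min\{d,|p-n_1|,|p-n_2|\}$. Apart from textbook probability, we quote two facts.

\begin{itemize}
\item[(F1)] (\cite{Whi}) If $\eta$ has independent centered coordinates bounded by $b$, and $s\ge2$, then $\E|\eta'M\eta-\E\eta'M\eta|^s\le K_{s,b}\|M\|^s$ for every nonrandom matrix $M$.
\item[(F2)] (\cite[Theorems 3.2.12, 3.2.15, 3.3.1]{Mui}) Let $W$ have the Wishart law $W_m(k,I)$, $k\ge m$. Then $\|e\|^2/e'W^{-1}e\sim\chi^2_{k-m+1}$ for fixed $e\neq0$, and $\det W$ is distributed as a product of independent $\chi_j^2$ variables, $k-m<j\le k$. If $W_t\sim W_m(k_t,I)$, $k_t\ge m$, are independent, then the eigenvalues of $W_1(W_1+W_2)^{-1}$ are independent of $W_1+W_2$.
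\end{itemize}

\begin{lem}\label{quad}
Let $x,\tilde x$ be independent vectors with independent coordinates, each distributed as $z_{11}^{(1)}$, $z_{11}^{(2)}$ or $N(0,1)$. Let $M,R$ be nonrandom symmetric matrices, and put $\xi=x'Mx-\tr M$.
\begin{itemize}
\item[(i)] $\operatorname{Cov}(x'Mx,x'Rx)=2\tr MR+\sum_j(\E x_j^4-3)M_{jj}R_{jj}$, and $\E(x'M\tilde x)^4\le K\|M\|^4$.
\item[(ii)] $\E\min(\xi^2,|\xi|^3)\le\|M\|^2\omega(\|M\|)$, where $\omega$ is a fixed bounded function with $\omega(0+)=0$.
\item[(iii)] If $Q$ is a nonrandom orthogonal projection of rank $k\geq1$, then $\mathbb P(x'Qx\le k/8)\le Kk^{-3}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Expanding gives the covariance formula, and also $\E(b'x)^4\le K\|b\|^4$ for fixed $b$. Two uses of this bound, with Minkowski's inequality, give $\E(x'M\tilde x)^4\le K\E\|M\tilde x\|^4\le K\|M\|^4$.

(ii) Let $\eta_j$ be $x_j\delta_{|x_j|\le b}$ minus its mean, and let $\xi_b=\eta'M\eta-\E\eta'M\eta$. The variables $x_ix_j-\eta_i\eta_j$, $i\le j$, are uncorrelated, and their variances tend to zero uniformly as $b\to\infty$. So $\E(\xi-\xi_b)^2\le\epsilon_b\|M\|^2$ with $\epsilon_b\to0$. Also $\E|\xi_b|^3\le K_b\|M\|^3$ by (F1), and $\E\xi^2\le K\|M\|^2$ by (i). Since $\min(\xi^2,|\xi|^3)\le4(\xi-\xi_b)^2+8|\xi_b|^3$, we may take $\omega(\sigma)=\min\{K,\inf_b(4\epsilon_b+8K_b\sigma)\}$.

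(iii) Choose $b$ so that each of the three laws gives $[-b,b]$ mass at least $3/4$ and has conditional variance at least $1/2$ there. Let $J=\{j:|x_j|\le b\}$. By Hoeffding's inequality, $\sum_{j\in J}Q_{jj}\ge k/2$ outside an event of probability at most $e^{-k/8}$. Condition on such a $J$ and on $(x_j)_{j\notin J}$, and write $x=\bar x+\eta$, where $\bar x$ is the conditional mean. Let $\tilde Q$ project onto $\operatorname{range}(Q)\cap\bar x^\perp$. Then $x'Qx\ge\eta'\tilde Q\eta$. Since $\tr(Q-\tilde Q)\le1$, the right side has conditional mean at least $(k/2-1)/2$. Its sixth central moment is at most $Kk^3$ by (F1), and Markov's inequality finishes the proof.
\end{proof}

Let $Z$ be the $p\times N$ matrix whose columns are the $z_i^{(t)}$, and let $J_t$ index the columns of sample $t$. Let $E_t\subset\R^N$ consist of the vectors supported on $J_t$ whose coordinates sum to zero. Put $E_0=E_1\oplus E_2$ and $E_3=(1,\dots,1)^\perp$, and let $C_a$ be the orthogonal projection onto $E_a$. Thus $n_tS_t=ZC_tZ'$ and $A=ZC_0Z'$.

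Consider any $q\times N$ matrix $Y=(Y_1,Y_2)$ with $q\le p$, split in the same way. Write $(Y;x)$ for $Y$ with the row $x'$ appended. If $YC_0Y'$ is invertible, let $F(Y)$ be the sum in \eqref{L} formed from the eigenvalues of $YC_1Y'(YC_0Y')^{-1}$. Thus $ZH=F(Z)$.

Call $Y$ \emph{regular} if, for each $t$ with $y_t>1$, every column of $Y_t$ has squared distance at least $\varepsilon p$ from the span of the other columns of $Y_t$. For regular $Y$, define nonnegative definite matrices $M_a=M_a(Y)$ by
\begin{align}
x'M_ax&=\min_{b\in\R^q}\|C_a(x-Y'b)\|^2&&\text{if $a\in\{0,3\}$, or $a=t$ and $y_t<1$},\label{M1}\\
x'M_tx&=\min\{\|C_{\bar t}(x-Y'b)\|^2:\ C_t(x-Y'b)=0\}&&\text{if $y_t>1$}.\label{M2}
\end{align}
For irregular $Y$ put $M_a=0$.

In \eqref{M1}, $M_a$ is a projection of rank at least $\dim E_a-q$. In \eqref{M2}, regularity makes $C_tY'$ map onto $E_t$. So the constraint has a shortest solution $b_x$, which is linear in $x$, and
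\begin{equation}\label{dist}
x'M_tx=\operatorname{dist}^2\big(C_{\bar t}(x-Y'b_x),\,\mathcal S\big),\qquad
\mathcal S=C_{\bar t}Y'\ker(C_tY'),\qquad\dim\mathcal S\le q-n_t .
\end{equation}
As $b_x=0$ for $x\in E_{\bar t}$, this gives $\tr M_t\ge n_{\bar t}-(q-n_t)\ge d$. In every case, therefore,
\begin{equation}\label{trace}
\tr M_a\ge\varepsilon p\qquad\text{for regular }Y.
\end{equation}

\begin{lem}\label{row}
Let $Y$ be regular with $q<p$ rows, and let $x\in\R^N$. Then $(Y;x)$ is regular, and:
\begin{itemize}
\item[(i)] if $x'M_ax>0$, then $M_a(Y;x)=M_a-M_axx'M_a/x'M_ax$;
\item[(ii)] if $x'M_ax>0$ for $a=0,1,2$, then $F(Y;x)$ is defined exactly when $F(Y)$ is, and
\[
F(Y;x)=F(Y)+\sum_{a=0}^2c_a\log x'M_ax .
\]
\end{itemize}
\end{lem}

\begin{proof}
Appending a row cannot decrease the distances in the definition of regularity. By \eqref{M1} and \eqref{M2}, $e'M_a(Y;x)e=\min_{s\in\R}(e-sx)'M_a(e-sx)$ for all $e$, which gives (i).

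For (ii), if $YC_0Y'$ is singular, so is the corresponding matrix for $(Y;x)$. Suppose then that $D_0=\det(YC_0Y')>0$. Let $D_t$ be the leading coefficient of the polynomial $P_{t,Y}(s)=\det(Y(sC_t+C_{\bar t})Y')$. Since $P_{1,Y}(s)=D_0\prod_i(s\lambda_i+1-\lambda_i)$, we have $D_1=D_0\prod_{\lambda_i>0}\lambda_i$. Likewise $D_2=D_0\prod_{\lambda_i<1}(1-\lambda_i)$. Hence $F=\sum_{a=0}^2c_a\log D_a$, and it suffices to show that appending $x$ multiplies $D_a$ by $x'M_ax$.

For $s\ge1$, the base-times-height formula for Gram determinants gives
\[
\frac{P_{t,(Y;x)}(s)}{P_{t,Y}(s)}=\min_b\big\{s\|C_t(x-Y'b)\|^2+\|C_{\bar t}(x-Y'b)\|^2\big\}.
\]
Taking $s=1$ settles $a=0$. Now let $s\to\infty$. If $y_t<1$, the right side divided by $s$ tends to $x'M_tx$. If $y_t>1$, the right side is at most $x'M_tx$. The minimizing vectors $C_0(x-Y'b)$ then stay bounded and their limit points satisfy the constraint in \eqref{M2}, so the right side tends to $x'M_tx$. In both cases the limit is positive, so it is the ratio of the leading coefficients.
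\end{proof}

A \emph{hybrid} is a $q\times N$ matrix with independent rows, $p-2\le q\le p$, whose first $k$ rows are distributed as rows of $Z$ and whose other rows are $N(0,I_N)$. Asymptotic statements about hybrids are asserted along every sequence of hybrids, so they hold uniformly in $k$.

\begin{lem}\label{bound}
A hybrid $Y$ is regular with probability $1-O(p^{-2})$. For each $a$, the variables $p^{-1}\|M_a\|^2$ are uniformly integrable, and $\max_j(M_a)_{jj}=O_p(1)$.
\end{lem}

\begin{proof}
The columns $\zeta_j$ of $Y$ are independent. If $y_t>1$, any $N_t-1$ of them span a space of codimension at least $8\varepsilon p$. So the first claim follows from Lemma~\ref{quad}(iii) and a union bound. The other claims are trivial for projections. By symmetry it remains to treat $M_1$ when $y_1>1$.

Put $G=(Y_1'Y_1)^{-1}$ if $Y_1$ satisfies the distance condition, and $G=0$ otherwise. In the first case $1/G_{jj}$ is the squared distance of $\zeta_j$ from the span of the other columns, so $G_{jj}\le K/p$. For $i\ne j$, let $Q$ project onto the orthogonal complement of the columns of $Y_1$ other than $\zeta_i,\zeta_j$. By the Schur complement formula, the $\{i,j\}$ block of $(Y_1'Y_1)^{-1}$ is the inverse of the Gram matrix of $Q\zeta_i,Q\zeta_j$. Hence
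\[
|G_{ij}|\le G_{ii}G_{jj}|\zeta_i'Q\zeta_j|\le Kp^{-2}|\zeta_i'Q\zeta_j| .
\]
Lemma~\ref{quad}(i) gives $\E G_{ij}^4\le Kp^{-6}$, and Minkowski's inequality gives $(\E\|G\|^4)^{1/2}\le K/p$.

Let $U=Y_2'Y_1G$. For regular $Y$ and $x=(x_{(1)},x_{(2)})$, the vector $b=Y_1Gx_{(1)}$ satisfies the constraint in \eqref{M2}. Thus $x'M_1x\le\|x_{(2)}-Ux_{(1)}\|^2$, and so
\[
0\preceq M_1\preceq2\operatorname{diag}(U'U,I_{N_2}).
\]
Given $Y_1$, the entry $(U'U)_{jj}$ is a sum of $N_2$ independent squares. It has mean $N_2G_{jj}\le K$ and variance at most $KN_2G_{jj}^2\le K/p$. Chebyshev's inequality and a union bound give $\max_j(U'U)_{jj}=O_p(1)$.

Finally, $UU'=Y_2'HY_2$, where $H=Y_1G^2Y_1'$ is independent of $Y_2$ and has the same nonzero eigenvalues as $G$. With indices in $J_2$,
\[
\|U'U\|^2=\|UU'\|^2\le\sum_{i\ne j}(\zeta_i'H\zeta_j)^2+2\sum_i(\zeta_i'H\zeta_i-\tr H)^2+2N_2(\tr G)^2 .
\]
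By Lemma~\ref{quad}(i), the first term is $O(p)$ in $L^2$ and the second is $O(1)$ in $L^1$. The third is at most $Kp$. After division by $p$, each term is uniformly integrable.
\end{proof}

The next lemma is the replacement step. Put $\kappa_j=\beta_t$ for $j\in J_t$.

\begin{lem}\label{swap}
Let $q\in\{p-1,p\}$, and fix finitely many real numbers $w_a$. Let $\Phi$ be a function of $q\times N$ matrices, invariant under row permutations, with $|\Phi|\le1$. Suppose that for each regular $Y$ with $q-1$ rows there are a number $\phi(Y)$ with $|\phi(Y)|\le1$ and nonnegative definite matrices $R_a=R_a(Y)$ of trace one such that
\[
\Phi(Y;x)=\phi(Y)\prod_a(x'R_ax)^{\ii w_a}\qquad\text{whenever all }x'R_ax>0 .
\]
Put $\phi=0$ and $R_a=0$ for irregular $Y$. Suppose also that, for hybrids $Y$, the variables $p\|R_a\|^2$ are uniformly integrable and
\[
\Gamma:=-\frac p2\sum_{j=1}^N\kappa_j\Big[\ii\sum_aw_a(R_a)_{jj}^2+\Big(\sum_aw_a(R_a)_{jj}\Big)^2\Big]\xrightarrow{p}\gamma
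\]
for a constant $\gamma$. If $X_k$ is the $q\times N$ hybrid with $k$ rows from $Z$, then
\[
\E\Phi(X_k)=e^{k\gamma/p}\,\E\Phi(X_0)+o(1)\qquad\text{uniformly in }0\le k\le q .
\]
\end{lem}

\begin{proof}
Deleting row $k$ from $X_k$ or from $X_{k-1}$ leaves a hybrid $Y$ with the same law. Let $x$ be the deleted row, and put $\xi_a=x'R_ax-1$. For regular $Y$,
\[
\Phi(Y;x)=\phi(Y)\Big[1+\ii\sum_aw_a\xi_a-\frac\ii2\sum_aw_a\xi_a^2-\frac12\Big(\sum_aw_a\xi_a\Big)^2\Big]+O\Big(\sum_a\min(\xi_a^2,|\xi_a|^3)\Big).
\]
This is Taylor's formula if all $|\xi_a|\le1/2$, and it follows from $|\Phi|,|\phi|\le1$ otherwise. By Lemma~\ref{quad}(ii) and uniform integrability, the remainder has expectation $o(1/p)$. Irregular $Y$ contribute $O(p^{-2})$.

Given regular $Y$, Lemma~\ref{quad}(i) shows that the bracket has mean $1+O(\sum_a\|R_a\|^2)$. It also shows that this mean changes by exactly $\Gamma/p$ when a normal row is replaced by a row of $Z$. Therefore
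\[
\E\Phi(X_{k-1})=\E\phi(Y)+O(1/p),\qquad
\E\Phi(X_k)-\E\Phi(X_{k-1})=p^{-1}\E[\phi(Y)\Gamma]+o(1/p).
\]
Since $|\Gamma|\le Kp\sum_a\|R_a\|^2$, we have $\Gamma\to\gamma$ in $L^1$. So $\E\Phi(X_k)=(1+\gamma/p)\E\Phi(X_{k-1})+o(1/p)$ uniformly in $k$. Iterating proves the lemma.
\end{proof}

\begin{lem}\label{lln}
Let $q\in\{p-1,p\}$, $a\in\{0,1,2,3\}$, and let $e\in\R^N$ be nonrandom. If $e'M_ae$ converges in probability to a constant $g>0$ for the standard normal $q\times N$ matrix, then it does so for all $q\times N$ hybrids.
\end{lem}

\begin{proof}
Fix $\theta\in\R$ and take $\Phi(X)=(e'M_a(X)e)^{\ii\theta}$, with $0^{\ii\theta}=0$ for every $\theta$. For regular $Y$ with $q-1$ rows, put $M=M_a(Y)$ and $\tilde M=M-\eta\eta'$. Here $\eta=Me/\sqrt{e'Me}$, or $\eta=0$ if $e'Me=0$. By Lemma~\ref{row}(i), $\tilde M$ is $M_a(Y;e)$ or $M$, so it satisfies \eqref{trace}. The same lemma gives, when $x'Mx>0$,
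\[
e'M_a(Y;x)e=e'Me\cdot\frac{x'\tilde Mx}{x'Mx}.
\]
Thus $\Phi$ has the form required in Lemma~\ref{swap}, with $R_1=\tilde M/\tr\tilde M$, $R_2=M/\tr M$ and $w_1=-w_2=\theta$. Uniform integrability follows from Lemma~\ref{bound}, \eqref{trace} and $0\preceq\tilde M\preceq M$. Moreover $R_1-R_2=(\|\eta\|^2R_2-\eta\eta')/\tr\tilde M$ and $\|\eta\|^2\le\|M\|=O_p(\sqrt p)$. Hence
\[
|\Gamma|\le K\max_jM_{jj}\sum_j|(R_1-R_2)_{jj}|\le K\max_jM_{jj}\,\frac{\|\eta\|^2}{p}\xrightarrow{p}0 .
\]
So $\E\Phi\to g^{\ii\theta}$ for all hybrids and all $\theta$. This means that $e'M_ae>0$ with probability tending to one, and that its logarithm tends to $\log g$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $\theta\in\R$, let $\Phi_\theta(X)=e^{\ii\theta F(X)}$ if $F(X)$ is defined, and $\Phi_\theta(X)=0$ otherwise. Let $Z^\circ$ be a standard normal $p\times N$ matrix. Sections~\ref{s1}--\ref{s3} prove, with explicit constants, that
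\begin{align}
\E\Phi_\theta(Z)&=\exp\{\ii\theta\mu^*-\theta^2V^*/2\}\,\E\Phi_\theta(Z^\circ)+o(1),\label{step1}\\
\E\Phi_\theta(Z^\circ)&=\exp\{\ii\theta(p\,l^\circ+\mu^\circ)-\theta^2V^\circ/2\}+o(1),\label{step2}\\
\log(1+T_n)&=-\log(1-r_n)+o_p(1).\label{step3}
\end{align}
Section~\ref{s4} checks that $l^\circ=l_n$, $\mu^\circ+\mu^*=\mu_n$ and $V^\circ+V^*=\nu_n^2$, and that $\nu_n^2$ has a finite positive limit. At $\theta=0$, \eqref{step1} says that $A$ is invertible with probability tending to one. By L\'evy's continuity theorem, \eqref{step1} and \eqref{step2} give $(ZH-p\,l_n-\mu_n)/\nu_n\xrightarrow{D}N(0,1)$. The theorem follows from \eqref{step3} and Slutsky's lemma.
\end{proof}

\subsection{The limits of the diagonal entries and the proof of \eqref{step1}}\label{s1}

First let $Y$ be standard normal with $q\in\{p-1,p\}$ rows. By Lemma~\ref{bound} we may ignore irregularity. In case \eqref{M1}, $M_a$ projects onto a uniformly distributed subspace of $E_a$ of codimension $q$. For nonrandom $e$ with $C_ae\ne0$, the ratio $e'M_ae/\|C_ae\|^2$ is then a beta variable with variance $O(1/p)$, so
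\begin{equation}\label{beta}
e'M_ae/\|C_ae\|^2=1-p/\dim E_a+o_p(1).
\end{equation}
Take for $e$ the coordinate vector $e_j$. This gives $(M_0)_{jj}=1-r_n+o_p(1)$. If $y_t<1$, it gives $(M_t)_{jj}=1-y_t+o_p(1)$ on $J_t$, while $(M_t)_{jj}=0$ on $J_{\bar t}$.

If $y_t>1$, condition on $Y_t$ and use \eqref{dist} with $x=e_j$. The space $\mathcal S$ is uniformly distributed in $E_{\bar t}$ and has codimension $n-q$ there. For $j\in J_{\bar t}$ we have $b_x=0$, so $(M_t)_{jj}=d/n_{\bar t}+o_p(1)$ as in \eqref{beta}. For $j\in J_t$, the vector $b_x$ is orthogonal to $\ker(C_tY')$. So $C_{\bar t}Y'b_x\sim N(0,\|b_x\|^2C_{\bar t})$ is independent of $\mathcal S$, and $(M_t)_{jj}/\|b_x\|^2\sim\chi^2_{n-q}$. Also $\|b_x\|^2=(C_te_j)'W^{-1}(C_te_j)$, where $W\sim W_{n_t}(q,I)$ is the restriction of $C_tY'YC_t$ to $E_t$. By (F2), $(M_t)_{jj}=d/(p-n_t)+o_p(1)$.

By Lemma~\ref{lln}, these limits hold for all hybrids. They may be averaged over $j$, as may their products, because $\max_j(M_a)_{jj}=O_p(1)$. For instance, $p^{-1}\tr M_t=d/(p-n_t)+o_p(1)$ if $y_t>1$. With $R_a=M_a/\tr M_a$, we obtain $p(R_a)_{jj}=g_{at}+o_p(1)$ for $j\in J_t$, where
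\[
g_{0t}=r_n,\qquad g_{tt}=\min(y_t,1),\qquad g_{\bar tt}=(p-n_{\bar t})_+/n_t .
\]

By Lemma~\ref{row}(ii), $\Phi_\theta$ has the form required in Lemma~\ref{swap}, with $q=p$, these $R_a$, $w_a=\theta c_a$ for $a=0,1,2$, and $\phi(Y)=\Phi_\theta(Y)\prod_a(\tr M_a)^{\ii w_a}$. Uniform integrability follows from Lemma~\ref{bound} and \eqref{trace}. Averaging over $j$ gives $\Gamma=\ii\theta\mu^*-\theta^2V^*/2+o_p(1)$, where
\begin{equation}\label{star}
\mu^*=-\frac12\sum_{t=1}^2\frac{\beta_t}{y_t}\sum_{a=0}^2c_ag_{at}^2,\qquad
V^*=\sum_{t=1}^2\frac{\beta_t}{y_t}\Big(\sum_{a=0}^2c_ag_{at}\Big)^2 .
\end{equation}
Both converge by Assumption B, so Lemma~\ref{swap} with $k=p$ proves \eqref{step1}.

\subsection{The limit of $ZH$ for normal populations}\label{s2}

Let $P,Q$ be independent, uniformly distributed orthogonal projections in $\R^n$ of ranks $i,j$. Let $\mathcal L(i,j)$ be the joint law of the eigenvalues of $PQ$ in $(0,1)$. By rotation invariance, it is unchanged if $Q$ is fixed. For a standard normal $i\times n$ matrix $X$, taking $P=X'(XX')^{-1}X$ shows that it is also the law of the eigenvalues of $XQX'(XX')^{-1}$ in $(0,1)$. In particular, the eigenvalues entering $F(Z^\circ)$ have law $\mathcal L(p,n_1)$.

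The eigenvalues in question are those of $PQP$ on the range of $P$, and equally those of $QPQ$ on the range of $Q$. So replacing either projection by its complement turns each $\lambda$ into $1-\lambda$, and $\mathcal L(i,j)=\mathcal L(j,i)=\mathcal L(n-i,n-j)$. Thus $\mathcal L(p,n_1)=\mathcal L(m,k_1)$, with the parameters
\begin{equation}\label{table}
\begin{array}{c|cccc}
 &y_1,y_2<1&y_2<1<y_1&y_1<1<y_2&y_1,y_2>1\\\hline
(m,k_1,k_2)&(p,n_1,n_2)&(n_1,p,d)&(n_2,d,p)&(d,n_2,n_1)
\end{array}
\end{equation}
In each case $k_0:=k_1+k_2=n$ and $k_t-m=|n_t-p|>0$. Let $W_t\sim W_m(k_t,I)$ be independent, and put $W_0=W_1+W_2$. Then $F(Z^\circ)$ is distributed as the variable $F^\circ$ defined by
\begin{equation}\label{wish}
F^\circ+\log\det W_0=c_1\log\det W_1+c_2\log\det W_2 .
\end{equation}
By (F2), each side is a sum of two independent terms.

The variable $\log\chi_j^2$ has mean $\log j-1/j+O(j^{-2})$, variance $2/j+O(j^{-2})$ and fourth central moment $O(j^{-2})$. Put $f(x)=x\log x$ and $\ell_a=\log\{k_a/(k_a-m)\}$. By (F2), Lyapunov's theorem and Stirling's formula,
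\[
\log\det W_a-\{f(k_a)-f(k_a-m)-m-\ell_a/2\}\xrightarrow{D}N(0,2\lim\ell_a),\qquad a=0,1,2 .
\]
Take characteristic functions in \eqref{wish} and divide by that of $\log\det W_0$, whose modulus has a positive limit. Since $\sum_ac_a=0$, this proves \eqref{step2} with
\[
p\,l^\circ=\sum_{a=0}^2c_a[f(k_a)-f(k_a-m)],\qquad
\mu^\circ=-\frac12\sum_{a=0}^2c_a\ell_a,\qquad
V^\circ=2(c_1^2\ell_1+c_2^2\ell_2-\ell_0).
\]

\subsection{The limit of $T_n$}\label{s3}

Let $e$ be the unit vector with coordinates $\sqrt{N_1N_2/N}/N_1$ on $J_1$ and $-\sqrt{N_1N_2/N}/N_2$ on $J_2$. Then $C_3=C_0+ee'$ and $Ze=\sqrt{N_1N_2/N}\,(\bar z^{(1)}-\bar z^{(2)})$. With probability tending to one, $Z$ is regular and $A$ is invertible, and then
\[
e'M_3(Z)e=\min_b\{b'Ab+(1-b'Ze)^2\}=\frac1{1+e'Z'A^{-1}Ze}=\Big(1+\frac{nN_1N_2}{Nn_1n_2}T_n\Big)^{-1}.
\]
By \eqref{beta} and Lemma~\ref{lln}, the left side tends to $1-r$ in probability. This proves \eqref{step3}.

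\subsection{The constants $l_n$, $\mu_n$ and $\nu_n$}\label{s4}

Only substitution remains. We use $n_t/p=1/y_t$, $n/p=y/(y_1y_2)$ and $d/p=h^2/(y_1y_2)$.

\emph{The means.} In each case of \eqref{table}, and for any function $\psi$,
\begin{align*}
\sum_{a=0}^2c_a[\psi(k_a)-\psi(k_a-m)]={}&\psi(d)-\psi(n)+\sum_{t}c_t[\psi(n_t)-\psi(|n_t-p|)]\\
&+\sum_{t}c_t\delta_{y_t>1}[\psi(p)+\psi(n_{\bar t})-\psi(n_t)-\psi(d)].
\end{align*}
For $\psi=\log$ this reads $-2\mu^\circ=\log(h^2/y)-\sum_tc_t\log|1-y_t|+2u(y_1,y_2)+2u(y_2,y_1)$. So $\mu^\circ$ is the part of $\mu_n$ free of $\beta_1,\beta_2$. For $\psi(x)=f(x/p)$ the left side is $l^\circ$, and
\begin{align*}
\psi(d)-\psi(n)&=\frac{2h^2\log h-y\log y}{y_1y_2}+\log(y_1y_2),\\
\psi(n_t)-\psi(|n_t-p|)&=-\log y_t-\frac{|1-y_t|}{y_t}\log|1-y_t|+2\delta_{y_t>1}\Big(1-\frac1{y_t}\Big)\log y_t .
\end{align*}
The terms without an indicator add up to the first term of $l_n$. Those with $\delta_{y_t>1}$ add up to $-l(y_t,y_{\bar t})$. Hence $l^\circ=l_n$. Next, $r_n=y_1y_2/y$ and $y(y_2-1)=y_2^2-h^2$ give
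\[
-\sum_ac_ag_{a1}^2=c_1(r_n^2-g_{11}^2)+c_2(r_n^2-g_{21}^2)=\frac{\Psi(y_1,y_2)}{y_2^2y^2}.
\]
Together with the symmetric identity, this shows $\mu^\circ+\mu^*=\mu_n$.

\emph{The variance.} The quantity $V^\circ$ equals the first term of $\nu_n^2$ plus twice
\[
c_1^2\log\frac{k_1}{n_1}+c_2^2\log\frac{k_2}{n_2}+\log\frac{n-m}d .
\]
In the four cases of \eqref{table}, this expression is $0$, $v(y_1,y_2)$, $v(y_2,y_1)$ and $2c_1\log y_1+2c_2\log y_2-2\log h$. The last of these equals $v(y_1,y_2)+v(y_2,y_1)+4c_1c_2\log h$. Now put $\tau=n_1(p-n_1)_+-n_2(p-n_2)_+$. Then $\sum_ac_ag_{at}=(-1)^t\tau/(nn_t)$, so
\[
V^*=(y_1\beta_1+y_2\beta_2)\Big(\frac{\tau}{np}\Big)^2,\qquad
\frac\tau{np}=\frac{(y_1-1)_+y_2^2-(y_2-1)_+y_1^2}{y_1y_2y}.
\]
Hence $V^\circ+V^*=\nu_n^2$, which has a finite limit by Assumption B.

\emph{Positivity.} Expanding the logarithms gives $V^\circ=2\sum_{j\ge1}\rho_j/j$, where $\rho_j=m^j(c_1^2k_1^{-j}+c_2^2k_2^{-j}-n^{-j})$. We have
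\[
\rho_1=\frac{m(n_1-k_1)^2}{nk_1k_2}\ge0,\qquad\text{and hence}\qquad
\rho_j\ge\frac mn\Big[\Big(\frac m{\max(k_1,k_2)}\Big)^{j-1}-\Big(\frac mn\Big)^{j-1}\Big]\ge0 .
\]
Since $\beta_t\ge-2$ and $m\le p$, each case of \eqref{table} gives
\[
V^*\ge-\frac{2\tau^2}{npn_1n_2}=-\frac{2d}{n-m}\,\rho_1\ge-2\rho_1 .
\]
Thus $\nu_n^2\ge\rho_2$, and the lower bound for $\rho_2$ has a positive limit. This completes the proof of Theorem~\ref{thm}. \qed

\begin{thebibliography}{99}
\bibitem{JY} Jiang, T., Yang, F.: Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. Ann. Statist. \textbf{41}, 2029--2074 (2013)
\bibitem{NLLB} Niu, Z., Li, J., Luo, W., Bai, Z.: Simultaneous test of the mean vectors and covariance matrices for high-dimensional data using RMT. arXiv:2403.05760 (2024)
\bibitem{ZHB} Zhang, Q., Hu, J., Bai, Z.: Invariant test based on the modified correction to LRT for the equality of two high-dimensional covariance matrices. Electron. J. Stat. \textbf{13}, 850--881 (2019)
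\bibitem{BHPZ} Bai, Z., Hu, J., Pan, G., Zhou, W.: Convergence of the empirical spectral distribution function of Beta matrices. Bernoulli \textbf{21}, 1538--1574 (2015)
\bibitem{Dor} D\"ornemann, N.: Likelihood ratio tests under model misspecification in high dimensions. arXiv:2203.05423 (2022)
\bibitem{DD} D\"ornemann, N., Dette, H.: Eigenvalue statistics for change-point detection in covariance matrices. arXiv:2409.15588 (2024)
\bibitem{Lin} Lindeberg, J.W.: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. \textbf{15}, 211--225 (1922)
\bibitem{NV} Nguyen, H.H., Vu, V.: Random matrices: law of the determinant. Ann. Probab. \textbf{42}, 146--167 (2014)
\bibitem{BPZ} Bao, Z., Pan, G., Zhou, W.: The logarithmic law of random determinant. Bernoulli \textbf{21}, 1600--1628 (2015)
\bibitem{LP} Lytova, A., Pastur, L.: Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. Ann. Probab. \textbf{37}, 1778--1840 (2009)
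\bibitem{Mui} Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)
\bibitem{Whi} Whittle, P.: Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. \textbf{5}, 302--305 (1960)
\end{thebibliography}

\end{document}
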